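# A 4-light algorithm for Local-Connectivity ATSP on graphs with zero-one edge weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-Connectivity ATSP is a relaxation of the Asymmetric Traveling Salesman Problem in which only the cuts of a given partition must be crossed, but every connected component of the solution must pay for itself. Tarnawski (2016) gave a 42-light algorithm for it on directed graphs whose edge weights are 0 or 1. The best current approximation algorithm for ATSP lowers this constant to about 12.27. We give a deterministic 4-light algorithm for the same class of graphs.

For zero-one weights we also bound the *additive* integrality gap of the Held-Karp relaxation. We find a tour of weight at most $\mathrm{LP}+7\tau$, where $\mathrm{LP}$ is the Held-Karp value and $\tau\le\mathrm{LP}$ is the weight of a cheapest cycle cover after all cycles of weight 0 are contracted. This second algorithm does not solve the relaxation.

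## Contents

1. Introduction
2. Preliminaries
3. Our results
4. Contracting sets of outflow 1
5. The general case
6. Tours
7. Further directions

## 1 Introduction

The Asymmetric Traveling Salesman Problem (ATSP) asks for a cheapest closed walk through all vertices of a weighted directed graph. Algorithms for it are usually measured against the Held-Karp relaxation, a linear program whose value we denote by $\mathrm{LP}$. Formal definitions are given in Section 2.

The approximation ratio $\log_2 n$ of Frieze, Galbiati and Maffioli [FGM82] was first improved asymptotically by Asadpour et al. [AGM+10]. Svensson [Sve15] then obtained a constant ratio for unweighted graphs, by way of a new problem called Local-Connectivity ATSP. There, a budget of $\mathrm{LP}$ is first distributed among the vertices. A partition of the vertices is then revealed, and one must cross all its parts with an Eulerian set of edges. An algorithm is *$\alpha$-light* if no connected component of this set weighs more than $\alpha$ times the budget of its vertices.

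Svensson's algorithm for unweighted graphs is 3-light. Once edges of weight 0 are allowed, a vertex may be unable to afford even one edge of weight 1, and the problem becomes harder. The main theorem of Tarnawski [Tar16] is a 42-light algorithm for weights 0 and 1. It yields a $(378+\varepsilon)$-approximation and an integrality gap of at most 210 on these graphs. Svensson, Tarnawski and Végh [STV16] gave a 100-light algorithm for any two weights.

Since then, constant ratios have been found for arbitrary weights:

| Work | Ratio with respect to $\mathrm{LP}$ |
|---|---|
| Svensson, Tarnawski and Végh [STV20] | $506$ |
| Traub and Vygen [TV22] | $22+\varepsilon$ |
| Traub and Vygen [TV25] | $17+\varepsilon$ |
| Vygen [Vyg26] | below $14.7$ |
| Hajiaghayi and Yun [HY26] | about $12.2604+\varepsilon$ |

The recent construction of strong thin trees [Ope26] gives another route, with an unspecified constant. For unweighted graphs, Vygen [Vyg26] obtains $3+2\sqrt2+\varepsilon$.

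A tour crosses every cut and has only one component, so each ratio in the table is also a lightness bound [Tar16, Fact 2.11]. To our knowledge, the resulting bound of about 12.27 is the best in the literature for zero-one weights.

In this paper we give a **4-light algorithm for zero-one weights** (Theorem 3.1). Its guarantee is really $1+3\tau/\mathrm{LP}$, where $\tau\le\mathrm{LP}$ is the weight of a cheapest cycle cover after the cycles of weight 0 are contracted. The same parameter controls tours: on these graphs we find one of weight at most $\mathrm{LP}+7\tau$ (Theorem 3.2). Both guarantees therefore tend to 1 as $\tau/\mathrm{LP}$ tends to 0, which does not follow from any constant approximation ratio. The tour algorithm uses only shortest paths, strongly connected components and minimum-cost circulations. It thus gives, for zero-one weights, an algorithm that avoids solving the relaxation, as asked for at the end of [Tar16].

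Our results have two limitations. They concern only weights 0 and 1. Also, the constant 4 is a lightness bound and not an approximation ratio: the worst-case ratio that we prove for tours is 8. This is below the general bounds in the table, but above Vygen's bound on the subclass of unweighted graphs.

Several ingredients come from earlier work.

- Attaching the budget to the components of a cycle cover is from [Tar16]. So is dividing edges, in their order along a cycle, into groups of one unit of flow. The latter resembles the rounding of Shmoys and Tardos [ST93].
- Replacing a set by a single node, and afterwards repairing the solution with a path, is from [Sve15]. Applying this to a sink component of a part is from [STV16].
- The cost of the repair path has been reduced before. Traub and Vygen [TV25, Theorem 6.6] sharpen the degree bound for unweighted graphs. Hajiaghayi and Yun [HY26, Theorem 5.1] pay for its total cost with removed flow.
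- Using a path between a farthest pair of vertices as the backbone of a set follows [STV20, TV22].

What we add for Theorem 3.1 is a way of forming the groups so that their rounding errors can be corrected on edges of weight 0 alone. We combine it with a rounding procedure in which no component of the cycle cover pays for both a rounding error and a repair path.

Section 2 contains the definitions. Section 3 states the results and defines the budget. Sections 4 and 5 prove Theorem 3.1, and Section 6 proves Theorem 3.2. Section 7 lists some open questions.

## 2 Preliminaries

### 2.1 Graphs and tours

Throughout, $G=(V,E,w)$ is a strongly connected loopless digraph with $n\ge2$ vertices and $w:E\to\{0,1\}$. Edges of weight 0 are *cheap* and edges of weight 1 are *expensive*. A *zero-component* is the vertex set of a strongly connected component of the graph of cheap edges.

We write $\delta^+(S)$ and $\delta^-(S)$ for the edges leaving and entering $S\subseteq V$, and $G[S]$ for the induced subgraph. For a function $f$ and a subset or multiset $A$ of its domain, $f(A)$ is the sum of $f$ over $A$.

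A multiset $F$ of edges is *Eulerian* if in-degree equals out-degree at every vertex. Each connected component of $(V,F)$ is then strongly connected. If there is only one component, $F$ is a *tour*.

### 2.2 Integrality of circulations

A *circulation* in a digraph is a nonnegative vector $z$ on its edges with $z(\delta^+(v))=z(\delta^-(v))$ at every vertex $v$. We call this common value the *throughput* of $v$. We use the following classical fact (see [Sch03] or [Tar16, Corollary 2.6]).

**Theorem 2.1.** *Let a digraph have nonnegative edge weights, and integral lower and upper bounds on edge values and throughputs, where upper bounds may be infinite. Suppose that some circulation satisfies the bounds. Then we can find in polynomial time an integral circulation which satisfies them and has minimum weight among all circulations that do.*

### 2.3 The Held-Karp relaxation

The Held-Karp relaxation minimizes $\sum_e w_ex_e$ over all circulations $x$ in $G$ such that

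$$x(\delta^+(S))\ge1\qquad\text{for all }\emptyset\ne S\subsetneq V .$$

It can be solved in polynomial time. We fix an optimum solution $x^\star$ and denote its value by $\mathrm{LP}$. Thus $\mathrm{LP}$ is the total $x^\star$-value of the expensive edges, and every tour weighs at least $\mathrm{LP}$.

### 2.4 Local-Connectivity ATSP

We use the definition of [Tar16].

**Definition 2.2.** *An algorithm for Local-Connectivity ATSP works in two stages.*

1. *Given $G$, it outputs $\mathrm{lb}:V\to\mathbb R_+$ with $\mathrm{lb}(V)\le\mathrm{LP}$.*
2. *Given a partition $V=V_1\cup\dots\cup V_k$ into $k\ge2$ nonempty parts, it outputs an Eulerian multiset $F$ which has an edge in $\delta^+(V_i)$ for each $i$.*

*It is $\alpha$-light if it runs in polynomial time and every connected component $\widetilde G$ of $(V,F)$ satisfies $w(E(\widetilde G))\le\alpha\cdot\mathrm{lb}(V(\widetilde G))$.*

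## 3 Our results

Suppose first that $V$ is a single zero-component. Then $\mathrm{LP}=0$ and we can find a tour of weight 0. Together with $\mathrm{lb}=0$, this tour solves both of our problems, and we put $\tau=0$.

Otherwise, let $\tau$ be the minimum weight of an Eulerian multiset that has an edge leaving each zero-component. Lemma 3.3 below shows that $1\le\tau\le\mathrm{LP}$.

**Theorem 3.1.** *There is a deterministic 4-light algorithm for Local-Connectivity ATSP on graphs with zero-one weights. On every such graph with $\mathrm{LP}>0$, it is $(1+3\tau/\mathrm{LP})$-light.*

**Theorem 3.2.** *Given a strongly connected digraph with zero-one weights, we can find a tour of weight at most*
$$\mathrm{LP}+7\tau\le8\,\mathrm{LP}$$
*in deterministic polynomial time, without solving the Held-Karp relaxation.*

The parameter $\tau$ can be much smaller than $\mathrm{LP}$. Take a path of $\ell$ edges from $s$ to $t$, and $N$ two-cycles on new vertices $a_i,b_i$. Add the edges $(t,a_i)$ and $(b_i,s)$, and give all edges weight 1. Then $\tau\le\ell+2N+1$, whereas $\mathrm{LP}\ge N\ell$.

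From now on we assume that there are at least two zero-components.

The idea behind Theorem 3.1 is as follows. We take a cycle cover and cut it at its expensive edges into walks of weight 0. We gather the expensive edges pointing into each walk into bundles, each carrying at most one unit of $x^\star$. The rounding may use one edge per bundle, and it may treat all heads in a bundle as interchangeable. The resulting error is at most one unit, and it lies on a stretch of cheap edges. Two copies of the cycle cover absorb all these errors and stay connected.

It remains to cross the parts. We do this by sending a single path through a set, but only after all other flow has been removed from that set. The path then takes the place of the second copy of the cycle cover.

We now describe the first stage of the algorithm.

**Step 3.1.** *Compute the multiset $H$ given by the following lemma. We call the connected components of $(V,H)$ clusters.*

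For a cluster $C$, we also write $C$ for its vertex set, and $w(C)$ for the weight of its edges in $H$.

**Lemma 3.3.** *We can find in polynomial time an Eulerian multiset $H$ of polynomial size such that $w(H)=\tau\le\mathrm{LP}$ and $w(C)\ge1$ for every cluster $C$.*

*Proof.* Contract every zero-component and delete the loops. Consider circulations in the contracted graph with throughput at least 1 at every node. The image of $x^\star$ is such a circulation, and its weight is at most $\mathrm{LP}$. Use Theorem 2.1 to find an integral one of minimum weight. Decompose it into cycles and keep, for each node, one cycle through that node.

Undo the contraction, joining consecutive edges of each kept cycle by cheap paths inside the zero-components. In each zero-component, also add a cheap closed walk through all its vertices. Let $H$ be the result.

The multiset $H$ leaves every zero-component, so $w(H)\ge\tau$. Every multiset in the definition of $\tau$ maps to one of the circulations considered, so $w(H)\le\tau$. Also $w(H)\le\mathrm{LP}$.

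Each cluster is strongly connected and meets at least two zero-components. It therefore contains an expensive edge. ∎

The next lemma is used in the proofs of both theorems.

**Lemma 3.4.** *Given a path $P$ from $u$ to $v$, we can find a path $Q$ from $u$ to $v$ with the following properties.*

1. *$Q$ visits only clusters visited by $P$, and it never returns to a cluster that it has left.*
2. *Inside a cluster $C$, it follows a simple path of edges of $H$. This part weighs at most $w(C)$.*
3. *Its edges between different clusters are edges of $P$.*

*Proof.* Start at $u$. Inside the current cluster, follow a simple path of $H$ to the last vertex of $P$ that lies in this cluster. If this vertex is $v$, stop. Otherwise take the next edge of $P$ and repeat. ∎

**Step 3.2.** *Fix an Euler tour of each cluster $C$ and delete its expensive edges. This leaves $w(C)$ walks of cheap edges, which we call runs. A run may consist of a single vertex. For each vertex, choose one of its occurrences on a run, and call it the position of that vertex.*

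There are exactly $\tau$ runs. Each copy of a cheap edge in $H$ belongs to exactly one run.

**Step 3.3.** *For each run $R$, list the expensive edges $e$ with $x^\star_e>0$ whose head has its position on $R$. Sort them by these positions, and let $m_R$ be their total $x^\star$-value. In this order, represent them by consecutive intervals of lengths $x^\star_e$ which fill $[0,m_R]$.*

*For $j=1,\dots,\lceil m_R\rceil$, create a bundle $\beta$. Let $x_{e,\beta}$ be the length of the intersection of the interval of $e$ with $[j-1,j]$. We say that $e$ belongs to $\beta$ if $x_{e,\beta}>0$.*

The *span* of a bundle is the stretch of its run between the first and the last position of a head of one of its edges. By construction:

- $\sum_\beta x_{e,\beta}=x^\star_e$ for every expensive edge $e$;
- $\sum_e x_{e,\beta}\le1$ for every bundle $\beta$;
- every span consists of cheap edges, and no copy of an edge of $H$ lies in two spans.

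The last property holds because the edges are sorted. A later bundle on the same run has all its head positions at or after those of an earlier bundle.

**Step 3.4.** *Let $b(C)$ be the number of bundles on the runs of the cluster $C$. Put*
$$B(C)=2w(C)+b(C),\qquad \alpha=1+\frac{3\tau}{\mathrm{LP}} .$$
*Define $\mathrm{lb}$ by spreading $B(C)/\alpha$ evenly over the vertices of each cluster $C$.*

Since $\sum_Rm_R=\mathrm{LP}$ and there are $\tau$ runs, we have

$$\sum_CB(C)=2\tau+\sum_R\lceil m_R\rceil\le\mathrm{LP}+3\tau=\alpha\cdot\mathrm{LP}.$$

Hence $\mathrm{lb}(V)\le\mathrm{LP}$. Moreover $\alpha\le4$ by Lemma 3.3. Nothing so far depends on the partition.

It will be enough to check lightness one cluster at a time, as in [Tar16, Lemma 3.3].

**Lemma 3.5.** *Let $F\supseteq H$ be Eulerian. Suppose that for every cluster $C$, the edges of $F$ with head in $C$ have total weight at most $B(C)$. Then $w(E(\widetilde G))\le\alpha\cdot\mathrm{lb}(V(\widetilde G))$ for every connected component $\widetilde G$ of $(V,F)$.*

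*Proof.* Since $F\supseteq H$, the vertex set of $\widetilde G$ is a union of clusters. Each edge of $\widetilde G$ has its head in exactly one of them. Sum the inequalities for these clusters. ∎

## 4 Contracting sets of outflow 1

Suppose that exactly one unit of a circulation leaves a set. We can contract the set and require throughput 1 at the new node. After rounding, one edge enters the set and one edge leaves it, and nothing has been selected inside. A single path then repairs the solution.

If the outflow is larger, the algorithms of [Sve15, Tar16] route one unit in this way and round the rest as well. The set then pays for both. The next lemma shows that this can be avoided, provided that we choose during the rounding which sets to contract. Its proof follows the usual pattern of iterative rounding: move until a constraint becomes tight.

Let $N$ be a digraph and $X_1,\dots,X_q$ disjoint sets of its nodes. For $I\subseteq\{1,\dots,q\}$, let $N_I$ be obtained by contracting each $X_i$ with $i\in I$ and deleting the edges inside it.

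**Lemma 4.1.** *Let each node $v$ of $N$ have a capacity $U(v)\in\mathbb Z_+\cup\{\infty\}$. Let $z$ be a rational circulation in $N$ whose throughputs respect these capacities, and suppose that $z(\delta^+(X_i))\ge1$ for all $i$. Then we can find in polynomial time a set $I$ and an integral circulation $y$ in $N_I$ such that:*

- *(a) every uncontracted node $v$ has throughput at most $U(v)$;*
- *(b) $y(\delta^+(X_i))=1$ for $i\in I$;*
- *(c) $y(\delta^+(X_i))\ge1$ for $i\notin I$.*

*Proof.* Let $\Lambda$ be the largest entry of the initial $z$, rounded up. We maintain a set $I$ and a fractional circulation $z$ in $N_I$ which satisfies (a), (b) and (c) and has all entries at most $\Lambda$. Initially $I=\emptyset$.

Conditions (a) and (b) are integral bounds on throughputs in $N_I$. By Theorem 2.1, we can find an integral circulation $y$ in $N_I$ which satisfies them and has all entries at most $\Lambda$. Let

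$$J=\{j\notin I: y(\delta^+(X_j))=0\}.$$

If $J$ is empty, then $y$ also satisfies (c), and we stop. Otherwise put

$$s=\min_{j\in J}z(\delta^+(X_j))\ge1,\qquad z'=\frac1s\,z+\Big(1-\frac1s\Big)y .$$

As a convex combination of $z$ and $y$, the circulation $z'$ satisfies (a), (b) and the bound $\Lambda$. It also satisfies (c) for each $i\notin I\cup J$, since both $z$ and $y$ do. For $j\in J$ we have

$$z'(\delta^+(X_j))=\frac{z(\delta^+(X_j))}{s}\ge1,$$

with equality for an index $j^*$ attaining the minimum. Add $j^*$ to $I$, contract $X_{j^*}$, and continue with the image of $z'$. The invariant is preserved, and there are at most $q$ such iterations.

Finally, the numbers stay of polynomial size. If $d$ is a common denominator for $z$, then $ds$ is an integer and a common denominator for $z'$. Also, $s$ is at most $\Lambda$ times the number of edges of $N$. ∎

## 5 The general case

We are now given a partition $V=V_1\cup\dots\cup V_k$. Our solution will contain $H$, so a part which is left by an edge of $H$ needs no further attention. Call the other parts *open*. Since $H$ is Eulerian, it does not enter an open part either. Every open part is thus a union of clusters.

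Let $G^+$ be the subgraph of $G$ formed by the edges of $H$ and the edges with $x^\star_e>0$. Note that

$$\text{every edge of }G^+\text{ between two different clusters has }x^\star_e>0. \tag{1}$$

**Step 5.1.** *For each open part $V_i$, choose a strongly connected component $W_i$ of $G^+[V_i]$ which has no edge of $G^+$ to $V_i\setminus W_i$.*

Each $W_i$ is a union of clusters, and every edge of $G^+$ that leaves $W_i$ also leaves $V_i$.

**Step 5.2.** *Build a network $N$ with a circulation $z$ as follows. Its nodes are the vertices of $G$, with infinite capacity, and the bundles, with capacity 1.*

- *For each cheap edge $e$ with $x^\star_e>0$, include $e$ with flow $x^\star_e$ and label $e$.*
- *For each expensive edge $e=(u,v)$ and each bundle $\beta$ to which it belongs, include an edge $(u,\beta)$ with label $e$ and an unlabeled edge $(\beta,v)$. Both have flow $x_{e,\beta}$.*

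*For each open part $V_i$, let $X_i$ consist of $W_i$ and all bundles of the clusters in $W_i$.*

The vector $z$ arises from $x^\star$ by routing the expensive edges through their bundles. It is therefore a circulation, and it respects the capacities.

A bundle lies in $X_i$ exactly when the heads of its edges lie in $W_i$. Hence no unlabeled edge enters or leaves $X_i$. A labeled edge enters or leaves $X_i$ exactly when its label enters or leaves $W_i$, respectively. In particular,

$$z(\delta^+(X_i))=x^\star(\delta^+(W_i))\ge1 .$$

**Step 5.3.** *Apply Lemma 4.1 to $N$, $z$ and the sets $X_i$, obtaining $I$ and $y$. Let $M$ be the multiset of labels of the edges of $N_I$, taken with the multiplicities given by $y$.*

Call a cluster *contracted* if it lies in some $W_i$ with $i\in I$, and *free* otherwise. The multiset $M$ need not be Eulerian, but we can describe its imbalance exactly.

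First let $i\in I$. By Lemma 4.1(b), $M$ has exactly one edge entering $W_i$ and exactly one edge leaving it. It has no edge inside $W_i$. Let $s_i$ be the head of the entering edge and $t_i$ the tail of the leaving edge.

Next consider a bundle $\beta$ of a free cluster. Its throughput in $y$ is 0 or 1. In the latter case we call $\beta$ *used*. Let $a_\beta$ be the head in $G$ of the label of the edge on which $y$ enters $\beta$. Let $a'_\beta$ be the vertex to which $y$ goes from $\beta$. The positions of $a_\beta$ and $a'_\beta$ both lie in the span of $\beta$.

The circulation $y$ delivers this unit of flow to $a'_\beta$, whereas $M$ delivers it to $a_\beta$. Hence, at each vertex $v$ of a free cluster,

$$\deg^-_M(v)-\deg^+_M(v)=|\{\beta\text{ used}:a_\beta=v\}|-|\{\beta\text{ used}:a'_\beta=v\}| . \tag{2}$$

**Step 5.4.** *Return the multiset $F$ obtained from $M$ as follows.*

1. *Add two copies of the edges of each free cluster. Then make one correction for each used bundle $\beta$:*
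   - *if $a_\beta$ comes before $a'_\beta$ on the run, add one copy of the stretch from $a_\beta$ to $a'_\beta$;*
   - *if it comes after, remove one copy of the stretch from $a'_\beta$ to $a_\beta$;*
   - *if $a_\beta=a'_\beta$, do nothing.*
2. *Add one copy of the edges of each contracted cluster.*
3. *For each $i\in I$, take a path from $s_i$ to $t_i$ in $G^+[W_i]$, apply Lemma 3.4 to it, and add the resulting path $Q_i$.*

The paths $Q_i$ stay in $G^+[W_i]$, because $W_i$ is a union of clusters.

**Lemma 5.1.** *The multiset $F$ contains $H$, is Eulerian, and has an edge in $\delta^+(V_i)$ for every $i$.*

*Proof.* No copy of an edge of $H$ lies in two spans, so it is affected by at most one correction. Each edge copy of a free cluster is therefore taken once, twice or three times. This shows that the removals are possible and that $F\supseteq H$.

Copies of whole clusters are Eulerian. Both kinds of correction raise out-degree minus in-degree by 1 at $a_\beta$ and lower it by 1 at $a'_\beta$. They leave it unchanged elsewhere. Together they cancel the imbalance (2). In $W_i$ with $i\in I$, the path $Q_i$ joins the only entering edge of $M$ to the only leaving edge. Thus $F$ is Eulerian.

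A part which is not open is left by an edge of $H$. For an open part $V_i$, Lemma 4.1(b) and (c) give an edge of $M$ leaving $W_i$. This edge is in $G^+$, so it also leaves $V_i$. ∎

**Lemma 5.2.** *For every cluster $C$, the edges of $F$ with head in $C$ have total weight at most $B(C)$.*

*Proof.* Suppose that $C$ is free. Its two copies weigh $2w(C)$. The corrections involve only cheap edges, and no path $Q_i$ meets $C$. Every expensive edge of $M$ with head in $C$ is the label of an edge entering a bundle of $C$. Each bundle has capacity 1, so there are at most $b(C)$ such edges. The total is at most $2w(C)+b(C)$.

Now suppose that $C\subseteq W_i$ with $i\in I$. Its single copy weighs $w(C)$, and the part of $Q_i$ inside $C$ weighs at most $w(C)$.

At most one further edge of $F$ has its head in $C$. If $s_i\in C$, it is the edge of $M$ entering $W_i$, since $Q_i$ never returns to $C$. Otherwise it is the edge by which $Q_i$ enters $C$, if there is one.

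By (1), this edge has positive $x^\star$-value. If it is expensive, it belongs to a bundle of $C$, and so $b(C)\ge1$. In either case its weight is at most $b(C)$. The total is again at most $2w(C)+b(C)$. ∎

*Proof of Theorem 3.1.* Step 3.4 defines $\mathrm{lb}$ independently of the partition, with $\mathrm{lb}(V)\le\mathrm{LP}$. By Lemma 5.1, $F$ is a feasible solution and contains $H$. By Lemmas 5.2 and 3.5, it is $\alpha$-light for $\alpha=1+3\tau/\mathrm{LP}\le4$.

There are at most $\mathrm{LP}+\tau$ bundles, and $\mathrm{LP}\le n(n-1)$ because some tour has at most that many edges. So all steps run in deterministic polynomial time, with $M$ and $F$ stored as vectors of multiplicities. ∎

## 6 Tours

Svensson's reduction [Sve15] turns an $\alpha$-light algorithm into a $(9+\varepsilon)\alpha$-approximation. It is better to use the clusters directly. In this section we prove Theorem 3.2, with $H$ as in Step 3.1.

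We construct a nested family of vertex sets, which we call *regions*. Each region is a union of clusters and induces a strongly connected subgraph of $G$. We will see that, for connectivity, it suffices to enter every region by a walk that follows one chosen path inside it.

**Step 6.1.** *Start with the region $V$. For a region $K$, do the following.*

- *Choose $u_K,v_K\in K$ maximizing the distance from $u_K$ to $v_K$ in $G[K]$, and let $D_K$ be this distance.*
- *Let $P_K$ be a shortest path from $u_K$ to $v_K$ in $G[K]$, and let $Z_K$ be the union of the clusters that it meets.*
- *Make the strongly connected components of $G[K\setminus Z_K]$ the children of $K$, and recurse on them.*

The children are again unions of clusters. The sets $Z_K$ are nonempty and partition $V$, so there are at most $n$ regions.

**Lemma 6.1.** $\sum_KD_K\le2\tau$.

*Proof.* Apply Lemma 3.4 to $P_K$. This gives a path from $u_K$ to $v_K$ inside $Z_K$. For each cluster $C\subseteq Z_K$, it pays at most 1 to enter $C$ and at most $w(C)$ inside $C$. Since $w(C)\ge1$,

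$$D_K\le\sum_{C\subseteq Z_K}(w(C)+1)\le2\sum_{C\subseteq Z_K}w(C).$$

Now sum over all regions. ∎

**Step 6.2.** *Extend $G$ to a weighted network $G'$. For each region $K\ne V$, add a node $q_K$ and an edge $(q_K,v_K)$ of weight 0. For each edge $e=(s,a)\in\delta^-(K)$, also add an edge $(s,q_K)$. It represents the walk consisting of $e$, a shortest path from $a$ to $u_K$ in $G[K]$, and $P_K$. Give it the weight of this walk, which is at most $w_e+2D_K$.*

**Lemma 6.2.** *The network $G'$ has a circulation with throughput 1 at every node $q_K$ and weight at most $\mathrm{LP}+3\sum_{K\ne V}D_K$.*

*Proof.* Start with $z=x^\star$, and process the regions other than $V$, parents before children. We maintain that every unprocessed region is entered by at least one unit of $z$ on edges of $G$. This is true at the start.

To process $K$, choose amounts $0\le g_e\le z_e$ on the edges of $G$ entering $K$, with total 1. For each such edge $e=(s,a)$, remove $g_e$ units from $e$. Send them instead along the corresponding edge $(s,q_K)$, then along $(q_K,v_K)$, and then along a shortest path from $v_K$ to $a$ in $G[K]$.

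The result is a circulation with throughput 1 at $q_K$. The throughputs of the other added nodes are unchanged. The weight has grown by at most $3D_K$.

Let $K'$ be a region which is still unprocessed. It is either disjoint from $K$ or contained in $K\setminus Z_K$. In the first case, no flow entering $K'$ was removed. In the second case, $v_K\notin K'$. So whenever we remove $g_e$ units from an edge with head $a\in K'$, we add $g_e$ units to a path from $v_K$ to $a$, and this path enters $K'$. The invariant is preserved. ∎

**Step 6.3.** *Use Theorem 2.1 to find a minimum-weight integral circulation in $G'$ with throughput 1 at every node $q_K$. Replace each passage through $q_K$ by the walk that it represents. Add $H$, the path $P_V$, and a shortest path from $v_V$ to $u_V$. Return the resulting multiset $T$.*

**Lemma 6.3.** *$T$ is a tour.*

*Proof.* The multiset $T$ is Eulerian by construction. It contains $H$ and every path $P_K$. Hence each set $Z_K$ lies in a single connected component of $(V,T)$. For $K\ne V$, this component also contains a vertex outside $K$, namely the tail of the edge chosen to enter $q_K$.

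Let $Y$ be the vertex set of any connected component. As $T$ is Eulerian, $G[Y]$ is strongly connected. So if $Y\subseteq K$ and $Y$ is disjoint from $Z_K$, then $Y$ lies in a child of $K$.

Descending from $V$, we reach a region $K$ such that $Y\subseteq K$ and $Y$ meets $Z_K$. By the first paragraph, this is possible only for $K=V$. Thus every component contains $Z_V$, and there is only one component. ∎

*Proof of Theorem 3.2.* By Lemma 6.3, $T$ is a tour. Lemmas 6.2 and 6.1 give

$$w(T)\le\Big(\mathrm{LP}+3\sum_{K\ne V}D_K\Big)+\tau+2D_V\le\mathrm{LP}+\tau+3\sum_KD_K\le\mathrm{LP}+7\tau .$$

This is at most $8\,\mathrm{LP}$ by Lemma 3.3. Steps 3.1 and 6.1–6.3 run in deterministic polynomial time. None of them uses $x^\star$, which appears only in their analysis. ∎

## 7 Further directions

In Theorem 3.1, one unit of the constant pays for $x^\star$, one for rounding up the number of bundles, and two for the copies of $H$. We do not know whether any of these can be saved. It would also be interesting to reach the constant 4 for two positive weights. There, a cluster may be much lighter than one expensive edge, and it can no longer afford a bundle of its own.

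The additive term in Theorem 3.2 has the right order. Unweighted digraphs can have integrality gap arbitrarily close to 2 [KTV20], and $\tau\le\mathrm{LP}$, so the coefficient 7 cannot be replaced by a constant below 1. Its best value is open.
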